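\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbf E}
\newcommand{\pos}{\mathbf 1_+}
\newcommand{\Dum}{\Delta^{\mathrm{UM}}}
\newcommand{\po}{\pi_{\mathrm o}}
\newcommand{\pe}{\pi_{\mathrm e}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Long-Run Equality of Population Qualifications under Fairness Regulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty on selection disparity can prevent social groups from reaching the equality that they would have reached without it. Montaseri and Gohari proved that this cannot happen if every transition between the $n$ qualification levels has probability above $1/(2n)$. We replace this requirement by a much weaker one: a single decision should change an individual's chances of being qualified, summed in absolute value over her future, by less than one. Every penalty then leads to equality exponentially fast, and no penalty increases the cumulative disparity. The constant one is optimal. For stochastically monotone transitions, we prove convergence for any number of groups with no bound on the effect of a decision. This establishes a conjecture of Montaseri and Gohari for the family of dynamics that they simulated. We also show that the conjecture is false in general, by an example with five levels in which the institution alternates between equally profitable policies.
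\end{abstract}

\section{Introduction}

Decisions about loans, admissions and jobs change the people who receive them. A regulation that alters these decisions therefore alters the population on which later decisions are made. A regulator needs to know whether reducing disparity today will preserve it in the long run.

Montaseri and Gohari \cite{MG} study this question for an institution that repeatedly maximizes its utility minus a penalty for violating demographic parity. Their static theorems characterize exactly when the penalty has an effect. In the dynamic setting, they show that a penalty can block equality, and they give a sufficient condition under which it cannot \cite[Theorem 4]{MG}. This guarantee is the result that we improve. It requires that every individual move to each of the $n$ levels, in one step, with probability above $1/(2n)$, so it excludes gradual change. For gradual change in which selection is helpful, they prove that the stationary state is unique \cite[Theorem 6]{MG} and conjecture that the groups always converge to equality \cite[Section 5.1]{MG}.

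We begin by introducing the \emph{lifetime effect} $\Gamma$ of a decision, and prove that $\Gamma<1$ guarantees equality under every penalty (Theorem \ref{th:gain}). The hypothesis of \cite[Theorem 4]{MG} is a special case. A signed version of the same quantity extends \cite[Theorem 6]{MG} and shows that the threshold one cannot be raised (Theorem \ref{th:stat}).

We then turn to decisions whose effect may be large but is helpful. If the transitions are monotone, the regulated population stays between two unregulated ones and inherits their rate of convergence (Theorem \ref{th:mono}). This proves the conjecture for all the dynamics in the experiment that suggested it, and whenever individuals stay put with probability at least one half. Lastly, we disprove the conjecture as stated (Theorem \ref{th:counter}).

\section{Problem Formulation}

We use the model of \cite{MG}. An individual has a fixed group $C\in\{\A,\B\}$, where $p(\A),p(\B)>0$. At time $t$ she has a qualification $Y_t$ in a finite set $\Y\subset\mathbb R\setminus\{0\}$, which contains values of both signs. She is \emph{qualified} if $Y_t>0$. We write $p_t^c$ for the distribution of $Y_t$ in group $c$, viewed as a row vector, and abbreviate $a_t=p_t^\A$ and $b_t=p_t^\B$.

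At every step, the institution makes a decision $D_t\in\{0,1\}$ using a policy $p(d_t|c,y_t)$ that maximizes
\begin{equation}\label{eq:prob}
\E[D_tY_t]-\lambda\, g(\Delta_t),\qquad \Delta_t=\big|\Pr(D_t=1|C=\A)-\Pr(D_t=1|C=\B)\big|.
\end{equation}
Here $\lambda\ge0$, and $g$ is convex and non-decreasing with $g(0)=0$. As in \cite{MG}, any maximizer may be used at any step. The next qualification is drawn from
\[
\Pr(Y_{t+1}=y'\mid Y_t=y,D_t=d,C=c)=q(y'|y,d)=Q_d(y,y').
\]
A \emph{trajectory} is a sequence of distributions and policies obtained in this way. A \emph{stationary state} is a constant trajectory.

For $\lambda=0$, the institution selects exactly the qualified individuals. We call this the utility-maximizing policy. Under it, each group follows the Markov chain
\[
P(y,\cdot)=\begin{cases}Q_1(y,\cdot),&y>0,\\ Q_0(y,\cdot),&y<0.\end{cases}
\]
Throughout, we assume that $P$ is irreducible and aperiodic, as it is under the hypotheses of Theorems 3, 4 and 6 of \cite{MG}. Let $r$ be its stationary distribution. There are constants $K$ and $\rho\in(0,1)$ such that
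\begin{equation}\label{eq:mix}
\|fP^k\|_1\le K\rho^k\|f\|_1\qquad\text{whenever }\textstyle\sum_yf(y)=0,
\end{equation}
where $\|f\|_1=\sum_y|f(y)|$. Let $\pos$ be the column vector indicating $\{y>0\}$. Without a penalty, the disparity at time $t$ would be
\[
\Dum_t=|(a_0-b_0)P^t\pos|.
\]

\begin{definition}
The transition rule $q$ is \emph{equalizing} if $\|a_t-b_t\|_1\to0$ along every trajectory, for all group sizes, penalties and initial distributions.
\end{definition}

\subsection{A simplification}

We describe a policy by its deviation from the utility-maximizing one. Put
\[
e_t^c(y)=p_t^c(y)\big[\Pr(D_t=1|Y_t=y,C=c)-\pos(y)\big],\qquad h_y=Q_1(y,\cdot)-Q_0(y,\cdot).
\]
The dynamics then read
\begin{equation}\label{eq:step}
p_{t+1}^c=p_t^cP+\sum_ye_t^c(y)h_y.
\end{equation}
Let $x_t=(a_t-b_t)\pos$ be the gap between the qualified fractions of the groups. By Lemma \ref{lem:policy} in the appendix, an optimal policy deviates only in order to close this gap:
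\begin{equation}\label{eq:budget}
\|e_t^\A\|_1+\|e_t^\B\|_1=|x_t|-\Delta_t.
\end{equation}
The system is therefore a linear Markov chain with an input whose size is controlled by the single number $x_t$.

\subsection{Related Work}

Liu et al.\ \cite{Liu} showed that a fairness constraint can harm a disadvantaged group after one step. Mouzannar et al.\ \cite{Mou} and Zhang et al.\ \cite{Zhang} studied the long run for binary qualifications under exact constraints. More recently, Jabbari and Wang \cite{JW} analyzed investment policies in a model with many scores, using a different notion of fairness. The closest work to ours is \cite{MG}, and we know of no later improvement of its long-run guarantees. Lemma \ref{lem:policy} is essentially its Lemma 2, extended to several groups, and Example \ref{ex:sharp} is built on its Example 1.

The population is a nonlinear Markov chain. Conditions for the ergodicity of such chains are given by Butkovsky \cite{But} and, using several steps at once, by Hsu \cite{Hsu}. Neumann \cite{Neu} gives examples of limit behavior that linear chains cannot have. In our setting the transition matrix need not even be a function of the current distributions, because the maximizer of \eqref{eq:prob} need not be unique.

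Our general tools are classical. Theorem \ref{th:gain} is proved by a small-gain argument in the sense of Zames \cite{Zames}. Theorem \ref{th:stat} uses the perturbation series for stationary distributions, as in Schweitzer \cite{Sch}. Theorem \ref{th:mono} uses the comparison of stochastically monotone chains, which goes back to Daley \cite{Daley}.

\section{Equality under an Arbitrary Discrimination Penalty}

Consider an individual with qualification $y$ who will be treated by the utility-maximizing policy from the next step on. Selecting her now, rather than rejecting her, changes her probability of being qualified $k\ge1$ steps later by
\[
\gamma_k(y)=h_yP^{k-1}\pos.
\]

\begin{definition}
The \emph{net effect} of selection at $y$ and the \emph{lifetime effect} of a decision are, respectively,
\[
G(y)=\sum_{k\ge1}\gamma_k(y),\qquad \Gamma=\max_y\sum_{k\ge1}|\gamma_k(y)|.
\]
For $1\le z<1/\rho$, we also put $\Gamma(z)=\max_y\sum_{k\ge1}z^k|\gamma_k(y)|$.
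\end{definition}

These series converge by \eqref{eq:mix}. They do not involve the penalty or the group sizes.

\begin{theorem}\label{th:gain}
The following statements hold for every penalty and every trajectory.
\begin{enumerate}
\item If $\Gamma\le1$, then for every horizon $T$,
\[
\sum_{t=0}^T\Delta_t\le\sum_{t=0}^T\Dum_t.
\]
In particular, $\Delta_t\to0$.
\item If $\Gamma<1$, then $q$ is equalizing. More precisely, there is $z\in(1,1/\rho)$ with $\Gamma(z)<1$, and for every such $z$,
\[
\|a_t-r\|_1+\|b_t-r\|_1=O(z^{-t}).
\]
\end{enumerate}
\end{theorem}

To compare with \cite{MG}, let $\alpha=\min_{y,y',d}q(y'|y,d)$ and $\kappa=1-\alpha|\Y|$. Theorem 4 of \cite{MG} states that $\|a_{t+1}-b_{t+1}\|_1\le2\kappa\|a_t-b_t\|_1$, so that $q$ is equalizing when $\alpha>1/(2|\Y|)$. The next corollary contains both statements.

\begin{corollary}\label{cor:doeblin}
Let $\tau=\frac12\max_{y,y'}\|P(y,\cdot)-P(y',\cdot)\|_1$ and $\delta=\frac12\max_y\|h_y\|_1$. Then $\tau\le\kappa$, $\delta\le\kappa$, and
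\[
\|a_{t+1}-b_{t+1}\|_1\le(\tau+\delta)\|a_t-b_t\|_1-2\delta\Delta_t.
\]
If $\tau<1$, then $\Gamma\le\delta/(1-\tau)$. Hence $\alpha>1/(2|\Y|)$ implies $\Gamma<1$, and $\alpha=1/(2|\Y|)$ implies $\Gamma\le1$.
\end{corollary}

Appendix \ref{app:gain} proves the theorem and the corollary.

\begin{remark}
The condition $\Gamma<1$ allows zero transition probabilities and arbitrarily slow change. For any fixed $P$, it holds once the vectors $h_y$ are small enough. It also survives slowing the dynamics down. Indeed, if each $Q_d$ is replaced by $(1-\omega)I+\omega Q_d$ with $0<\omega<1$, then $\gamma_k$ becomes
\[
\sum_{j=1}^{k}\binom{k-1}{j-1}\omega^j(1-\omega)^{k-j}\gamma_j.
\]
The coefficients of each $\gamma_j$ sum to one over $k$, so $\Gamma$ does not increase. In contrast, $\alpha\to0$ as $\omega\to0$.
\end{remark}

\subsection{Stationary states}

Stationary states are governed by the net effect. We call the largest negative qualification $y^-$ and the smallest positive qualification $y^+$ the \emph{borderline} levels.

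\begin{theorem}\label{th:stat}
\leavevmode
\begin{enumerate}
\item If $G(y)>-1$ for all $y$, then under every penalty both groups have distribution $r$ in every stationary state.
\item If $G(y)\le-1$ at a borderline level, then for some group sizes and some penalty there is a stationary state with different distributions in the two groups. If $G(y)<-1$, one can take $g(x)=x^2$ and any sufficiently large $\lambda$, and the stationary state has $\Delta>0$.
\end{enumerate}
In particular, if $\Gamma=-G(y)$ at a borderline level, then $q$ is equalizing if and only if $\Gamma<1$.
\end{theorem}

The proof is in Appendix \ref{app:stat}. The last statement is an exact criterion for the case in which selection has its largest effect at a borderline level and is harmful there at every lag.

\begin{example}\label{ex:sharp}
Suppose that $\Y$ has at least two negative elements. Fix $0<\alpha<1/|\Y|$ and let
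\[
q(y'|y,d)=\alpha+\kappa\,\mathbf 1[y'=\phi(y,d)],\qquad
\phi(y,d)=\begin{cases}\max\Y,&y>0\text{ or }(y,d)=(y^-,0),\\ \min\Y,&\text{otherwise.}\end{cases}
\]
For $|\Y|=3$ and $\alpha=0.1$, this is Example 1 of \cite{MG}. Only $h_{y^-}$ is non-zero, and it satisfies $h_{y^-}\pos=-\kappa$ and $h_{y^-}P=\kappa h_{y^-}$. Thus $\gamma_k(y^-)=-\kappa^k$ and
\[
\Gamma=-G(y^-)=\frac{\kappa}{1-\kappa},
\]
which takes every positive value as $\alpha$ varies. By Theorem \ref{th:stat}, the first conclusion of Theorem \ref{th:gain} can fail at every $\Gamma>1$, and the second can fail at every $\Gamma\ge1$.
\end{example}

\section{Dynamics with Helpful Selection}

We now allow a decision to have a large effect. Write $p\preceq p'$ if $p(Y\ge y)\le p'(Y\ge y)$ for all $y$.

\begin{definition}
The rule $q$ is \emph{monotone} if $Q_d(y,\cdot)\preceq Q_{d'}(y',\cdot)$ whenever $y\le y'$ and $d\le d'$.
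\end{definition}

Thus neither a higher qualification nor being selected worsens an individual's next qualification. Jumps of any size are allowed. In the next theorem we also allow any finite number of groups, with $\Delta_t$ in \eqref{eq:prob} defined as the largest difference between two selection rates.

\begin{theorem}\label{th:mono}
Let $q$ be monotone, and let $\underline p,\overline p$ be distributions with $\underline p\preceq p_0^c\preceq\overline p$ for all groups $c$. Then for every penalty, every trajectory, and all $t$ and $c$,
\[
\underline pP^t\preceq p_t^c\preceq\overline pP^t,\qquad \Delta_t\le(\overline p-\underline p)P^t\pos.
\]
Consequently, $\max_y|p_t^c(Y\ge y)-r(Y\ge y)|\le K\rho^t$, and $q$ is equalizing.
\end{theorem}

Appendix \ref{app:mono} contains the proof. For two groups with $b_0\preceq a_0$, the theorem gives $\Delta_t\le\Dum_t$ at every step, and $\lambda=0$ attains this bound.

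\begin{remark}
The proofs of Theorems \ref{th:gain} and \ref{th:mono} use the penalty only through Lemma \ref{lem:policy}, which does not need convexity. Both theorems therefore hold even if the regulator chooses a different non-decreasing penalty at each step.
\end{remark}

\subsection{Gradual change}

Write $\Y=\{y_1<\dots<y_n\}$ and identify each level with its index. Theorem 6 of \cite{MG} assumes that
\begin{equation}\label{eq:band}
Q_d(i,j)>0\iff|i-j|\le1,\qquad Q_1(i,i+1)\ge Q_0(i,i+1),\qquad Q_1(i,i-1)\le Q_0(i,i-1),
\end{equation}
and concludes that the stationary state is unique. This is a case of Theorem \ref{th:stat}, because \eqref{eq:band} implies $G\ge0$ (see Appendix \ref{app:stat}). The conjecture of \cite{MG} says that \eqref{eq:band} makes $q$ equalizing.

\begin{corollary}\label{cor:band}
Suppose that \eqref{eq:band} holds and that
\begin{equation}\label{eq:slow}
Q_d(i,i+1)+Q_d(i+1,i)\le1\qquad\text{for all }i<n\text{ and }d\in\{0,1\}.
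\end{equation}
Then $q$ is monotone, and hence equalizing.
\end{corollary}

This is also proved in Appendix \ref{app:mono}. Condition \eqref{eq:slow} holds when $Q_d(i,i)\ge1/2$ for all $i$ and $d$. It also holds when the probabilities $q^{d+}$ and $q^{d-}$ of moving up and down do not depend on the level and satisfy $q^{d+}+q^{d-}\le1$. The latter is the family simulated in \cite{MG} in support of the conjecture. Without \eqref{eq:slow}, the conjecture fails.

\begin{theorem}\label{th:counter}
Let $\Y=\{-3,-2,-1,2,3\}$, $p(\A)=1/3$, $p(\B)=2/3$ and $g(x)=x$. There is a rule $q$ satisfying \eqref{eq:band} such that, for every $\lambda\ge2/3$, some trajectory satisfies
\[
\tfrac12\|a_t-b_t\|_1\ge\tfrac78\quad\text{for all }t,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}x_t<0.
\]
If $\lambda\le1$, this trajectory also satisfies $\limsup_t\Delta_t\ge0.002$.
\end{theorem}

The groups thus remain unequal even on average over time, although the only stationary state is an equal one.

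The construction is in Appendix \ref{app:counter}, and its idea is as follows. Individuals almost always change level, so one group can occupy the odd levels while the other occupies the even ones. The advantage then changes hands at every step. Without a penalty, the rare steps at which individuals stay put would erase this pattern. With a penalty, the institution has two equally profitable ways to reach parity when $\A$ is ahead: under-acceptance and over-acceptance, in the terminology of \cite{Mou}. The first restores the pattern in $\A$, the second restores it in $\B$, and the institution alternates between them on a fixed schedule.

\section{Conclusion}

Long-run equality under a discrimination penalty does not require rapid mixing of qualifications. It is enough that the lifetime effect of a decision be below one, and this threshold is optimal. It is also enough that the transitions be monotone. Gradual change with helpful selection is not enough.

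Two questions remain open. We have an exact characterization of equalizing rules only in the case stated at the end of Theorem \ref{th:stat}. Also, our counterexample uses the institution's freedom to choose among maximizers, which is part of the model of \cite{MG}. We do not know whether \eqref{eq:band} forces convergence when the maximizer is unique at every step.

\appendix
\section{Proofs}

\subsection{Two useful lemmas}

For a distribution $p$ on $\Y$ and $u\in(0,1]$, let
\[
\xi_p(u)=\max\{y:p(Y\ge y)\ge u\}
\]
be the qualification at rank $u$ from the top. In this subsection we drop the time index. Let $s_c$ be the selection rate of group $c$, and let $\nu_c=p^c\pos$ be its qualified fraction.

\begin{lemma}\label{lem:policy}
For any number of groups and any non-decreasing penalty, an optimal policy selects the top fraction $s_c$ of each group $c$, and
\[
\min_{c'}\nu_{c'}\le s_c\le\max_{c'}\nu_{c'}.
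\]
For two groups with $\nu_\A\ge\nu_\B$, we have $\nu_\B\le s_\B\le s_\A\le\nu_\A$. In this case $e^\A\le0\le e^\B$, and \eqref{eq:budget} holds.
\end{lemma}

\begin{proof}
If a group has selected mass at one level and rejected mass at a higher level, exchanging equal amounts raises the utility and leaves the rates unchanged. So a top fraction is selected, and group $c$ contributes $p(c)\int_0^{s_c}\xi_{p^c}(u)\,du$ to the utility. This is strictly increasing in $s_c$ on $[0,\nu_c]$ and strictly decreasing on $[\nu_c,1]$.

Project all rates onto the interval $[\min_c\nu_c,\max_c\nu_c]$. No difference between two rates increases, and the utility increases strictly if any rate moves. Hence the rates already lie in this interval.

For two groups, suppose that $s_\A<s_\B$. Raising $s_\A$ to $s_\B\le\nu_\A$ increases the utility and removes the disparity, a contradiction. Finally, selecting a top fraction $s_\A\le\nu_\A$ gives $e^\A\le0$ and $\|e^\A\|_1=\nu_\A-s_\A$. Likewise, $e^\B\ge0$ and $\|e^\B\|_1=s_\B-\nu_\B$. Adding these gives \eqref{eq:budget}.
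\end{proof}

\begin{lemma}\label{lem:kkt}
Consider a policy for two groups, and let $\mu$ be a subgradient of $x\mapsto\lambda g(|x|)$ at $s_\A-s_\B$. Suppose that the policy selects everyone strictly above, and no one strictly below, the threshold $\mu/p(\A)$ in group $\A$ and the threshold $-\mu/p(\B)$ in group $\B$. Then it maximizes \eqref{eq:prob}.
\end{lemma}

\begin{proof}
The policy maximizes $\E[DY]-\mu(s_\A-s_\B)$ term by term. By the subgradient inequality, it also maximizes $\mu(s_\A-s_\B)-\lambda g(|s_\A-s_\B|)$. The objective is the sum of these two expressions.
\end{proof}

\subsection{Proof of Theorem \ref{th:gain} and Corollary \ref{cor:doeblin}}\label{app:gain}

\begin{proof}[Proof of Theorem \ref{th:gain}]
Iterating \eqref{eq:step} gives
\begin{equation}\label{eq:unroll}
p_t^c=p_0^cP^t+\sum_{\ell<t}\sum_ye_\ell^c(y)\,h_yP^{t-1-\ell}.
\end{equation}
Subtract the equations for the two groups and apply the result to $\pos$:
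\begin{equation}\label{eq:gap}
x_t=(a_0-b_0)P^t\pos+\sum_{\ell<t}\sum_y\big(e_\ell^\A(y)-e_\ell^\B(y)\big)\gamma_{t-\ell}(y).
\end{equation}
Let $1\le z<1/\rho$. Take absolute values, multiply by $z^t$, and sum over $t\le T$. For fixed $\ell$ and $y$, we have $\sum_{t>\ell}z^t|\gamma_{t-\ell}(y)|\le z^\ell\,\Gamma(z)$. Together with \eqref{eq:budget}, this gives
\begin{equation}\label{eq:master}
\sum_{t\le T}z^t|x_t|\le\sum_{t\le T}z^t\Dum_t+\Gamma(z)\sum_{t\le T}z^t\big(|x_t|-\Delta_t\big).
\end{equation}

For the first part, take $z=1$. Each term $|x_t|-\Delta_t$ is non-negative, so we may replace $\Gamma\le1$ by $1$. The sums of $|x_t|$ then cancel, leaving the claimed inequality. By \eqref{eq:mix}, $\sum_t\Dum_t$ is finite, so $\Delta_t\to0$.

For the second part, \eqref{eq:mix} shows that $\Gamma(z)$ is continuous on $[1,1/\rho)$. Hence $\Gamma(z)<1$ for some $z>1$. For any such $z$, \eqref{eq:master} gives
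\[
S:=\sum_{t\ge0}z^t|x_t|\le\frac{\sum_{t\ge0}z^t\Dum_t}{1-\Gamma(z)}<\infty.
\]
Using \eqref{eq:unroll}, \eqref{eq:mix}, \eqref{eq:budget} and $\|h_y\|_1\le2$, we conclude that
\[
z^t\|p_t^c-r\|_1\le2K(z\rho)^t+2Kz\sum_{\ell<t}(z\rho)^{t-1-\ell}z^\ell|x_\ell|\le2K(1+zS).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:doeblin}]
All entries of $Q_0$ and $Q_1$ are at least $\alpha$, so any two of their rows differ by at most $2\kappa$ in $\|\cdot\|_1$. Thus $\tau,\delta\le\kappa$. A vector $f$ with zero sum satisfies $|f\pos|\le\frac12\|f\|_1$ and Dobrushin's inequality $\|fP\|_1\le\tau\|f\|_1$. By \eqref{eq:step} and \eqref{eq:budget},
\[
\|a_{t+1}-b_{t+1}\|_1\le\tau\|a_t-b_t\|_1+2\delta(|x_t|-\Delta_t)\le(\tau+\delta)\|a_t-b_t\|_1-2\delta\Delta_t.
\]
The same two facts give $|\gamma_k(y)|\le\delta\tau^{k-1}$, and hence $\Gamma\le\delta/(1-\tau)$. For $\kappa<1$ this is at most $\kappa/(1-\kappa)$, which proves the last claim.
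\end{proof}

\subsection{Proof of Theorem \ref{th:stat}}\label{app:stat}

\begin{proof}
For the first part, take a stationary state and name the groups so that $x\ge0$. By Lemma \ref{lem:policy}, the vector $w=e^\B-e^\A$ is non-negative and $\sum_yw(y)\le x$. Letting $t\to\infty$ in \eqref{eq:gap} gives
\[
x=-\sum_yw(y)G(y).
\]
If $w\ne0$, the right side is strictly less than $\sum_yw(y)\le x$, which is impossible. Hence $w=0$, and so $e^\A=e^\B=0$. Both distributions are then stationary for $P$ and equal $r$.

For the second part, let $y$ be the given borderline level and put $Z=\sum_{k\ge0}h_yP^k$. This vector has zero sum, and it satisfies $Z=ZP+h_y$ and $Z\pos=G(y)$. Let $\theta>0$ be small.

If $y=y^-$, take $a=r$ and $b=r+\theta Z$. Modify the utility-maximizing policy by selecting mass $\theta$ of group $\B$ at $y^-$. Choose the group sizes so that $\mu:=p(\B)|y^-|<p(\A)y^+$.

If $y=y^+$, take $a=r-\theta Z$ and $b=r$. Modify the utility-maximizing policy by rejecting mass $\theta$ of group $\A$ at $y^+$. Choose the group sizes so that $\mu:=p(\A)y^+<p(\B)|y^-|$.

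Since $r$ has full support, these distributions and policies are valid for small $\theta$. In both cases, \eqref{eq:step} leaves $(a,b)$ unchanged, $a\ne b$, and
\[
s_\A-s_\B=\theta(|G(y)|-1)\ge0.
\]
The policy has the threshold form of Lemma \ref{lem:kkt}, so it remains to make $\mu$ a subgradient. If $G(y)=-1$, take $g(x)=x$ and $\lambda\ge\mu$. If $G(y)<-1$, take $g(x)=x^2$ and $\theta=\mu/\big(2\lambda(|G(y)|-1)\big)$, which is small for large $\lambda$.

The final statement follows from the second part and Theorem \ref{th:gain}.
\end{proof}

We also verify that \eqref{eq:band} implies $G\ge0$. Let $V(i)=\sum_{k\ge0}\big((P^k\pos)(i)-r\pos\big)$. Then $G(i)=h_iV$ and $V(i)-(PV)(i)=\pos(i)-r\pos$. Multiply the last identity by $r(i)$ and sum over $i\le j$. Detailed balance for the birth--death chain $P$ makes the sum telescope, giving
\[
r(j)P(j,j+1)\big(V(j+1)-V(j)\big)=\sum_{i\le j}r(i)\big(r\pos-\pos(i)\big)\ge0.
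\]
The inequality holds because $\pos$ is non-decreasing. So $V$ is non-decreasing. Under \eqref{eq:band} we have $Q_0(i,\cdot)\preceq Q_1(i,\cdot)$, and therefore $h_iV\ge0$.

\subsection{Proof of Theorem \ref{th:mono} and Corollary \ref{cor:band}}\label{app:mono}

\begin{proof}[Proof of Theorem \ref{th:mono}]
If a group has distribution $p$ and its top fraction $s$ is selected, its next distribution is
\[
F(p,s)=\int_0^1Q_{\mathbf 1[u\le s]}(\xi_p(u),\cdot)\,du.
\]
If $p\preceq p'$ and $s\le s'$, then $\xi_p(u)\le\xi_{p'}(u)$ and $\mathbf 1[u\le s]\le\mathbf 1[u\le s']$ for all $u$. Since $q$ is monotone, $F(p,s)\preceq F(p',s')$. Note also that $F(p,p\pos)=pP$.

Assume that $\underline pP^t\preceq p_t^c\preceq\overline pP^t$ for all $c$. Every qualified fraction at time $t$ then lies in the interval $[\underline pP^t\pos,\overline pP^t\pos]$. By Lemma \ref{lem:policy}, so does every selection rate $s_c$. This gives the bound on $\Delta_t$, and also
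\[
\underline pP^{t+1}=F(\underline pP^t,\underline pP^t\pos)\preceq F(p_t^c,s_c)\preceq F(\overline pP^t,\overline pP^t\pos)=\overline pP^{t+1}.
\]
The middle term is $p_{t+1}^c$, which completes the induction.

The point masses at $\min\Y$ and $\max\Y$ are always valid choices of $\underline p$ and $\overline p$. By \eqref{eq:mix}, the tail probabilities of $\underline pP^t$ and $\overline pP^t$ are within $K\rho^t$ of those of $r$. The same therefore holds for $p_t^c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
Condition \eqref{eq:band} gives $Q_0(i,\cdot)\preceq Q_1(i,\cdot)$. The row $Q_d(i,\cdot)$ is supported on levels at most $i+1$, and $Q_d(i+1,\cdot)$ is supported on levels at least $i$. So $Q_d(i,\cdot)\preceq Q_d(i+1,\cdot)$ reduces to the single inequality $Q_d(i,i+1)\le1-Q_d(i+1,i)$, which is \eqref{eq:slow}.
\end{proof}

\subsection{Proof of Theorem \ref{th:counter}}\label{app:counter}

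\paragraph{The transitions.}
Number the levels $1,\dots,5$ in increasing order, and let $W(i,\cdot)$ be uniform on the levels $j$ with $|i-j|\le1$. For a small $\epsilon>0$, put $Q_d=(1-\epsilon^2)\bar Q_d+\epsilon^2W$, where
\[
\bar Q_0=\begin{pmatrix}0&1&0&0&0\\0.9&0&0.1&0&0\\0&0.1&\epsilon&0.9-\epsilon&0\\0&0&1&0&0\\0&0&0&1&0\end{pmatrix},\qquad
\bar Q_1=\begin{pmatrix}0&1&0&0&0\\0&0.9&0.1&0&0\\0&0.1&0&0.9&0\\0&0&0.1&0&0.9\\0&0&0&1&0\end{pmatrix}.
\]
These transitions satisfy \eqref{eq:band}. Let $P_*$ be the matrix $P$ at $\epsilon=0$. It is irreducible with period two, and it interchanges the distributions
\[
\pe=(0,\,0.1,\,0,\,0.9,\,0),\qquad\po=(0.09,\,0,\,0.1,\,0,\,0.81).
\]
We start from $a_0=\pe$ and $b_0=\po$.

\paragraph{The policy.}
Write $N(p)=p(1)+p(2)+p(3)$ for the unqualified mass. Round $j\ge0$ consists of the times $2j$ and $2j+1$. The rounds are grouped into cycles of length $L=2007$. The first $7$ rounds of a cycle are \emph{lowering} rounds, and the other $2000$ are \emph{raising} rounds. The institution uses the utility-maximizing policy with the following changes.
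\begin{itemize}
\item At time $2j$, let $w_j=(N(b_{2j})-N(a_{2j}))_+$. In a lowering round, reject mass $\min\{w_j,a_{2j}(4)\}$ of $\A$ at level 4. In a raising round, select mass $\min\{w_j,b_{2j}(3)\}$ of $\B$ at level 3.
\item At time $2j+1$, select additional mass $(N(a_{2j+1})-N(b_{2j+1}))_+$ of $\A$, taking it first from level 3 and then from level 2. If these levels are exhausted, take the rest from level 1 when $\lambda>1$, and stop when $\lambda\le1$.
\end{itemize}
This rule defines $(a_t,b_t)$ for all $t$. The sequence does not depend on $\lambda$, because the decision at level 1 has no effect on the transition.

We claim that the rule maximizes \eqref{eq:prob} at both times of round $j$, provided that
\begin{equation}\label{eq:feasible}
0<w_j\le\min\{a_{2j}(4),b_{2j}(3)\},\qquad N(a_{2j+1})>N(b_{2j+1}).
\end{equation}
At time $2j$, the selection rates are equal. Lemma \ref{lem:kkt} applies with $\mu=2/3\le\lambda$, for which the thresholds are $y_4=2$ in $\A$ and $y_3=-1$ in $\B$.

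At time $2j+1$, suppose first that parity is reached, and that level $i$ is the last one used. Take $\mu=y_i/3\in[-\lambda,0)$, so that the threshold in $\A$ is $y_i$. If parity is not reached, then $\lambda\le1$ and $s_\A<s_\B$. Take $\mu=-\lambda$, so that the threshold in $\A$ lies in $[y_1,y_2]$. In both cases the threshold in $\B$ lies in $(0,3/2]$, and Lemma \ref{lem:kkt} applies. This proves the claim.

\paragraph{The invariant.}
Put $\eta=\sqrt\epsilon$ and
\[
\beta_j=b_{2j}(\{1,3,5\}),\qquad v_j=a_{2j}(2)-0.1,\qquad\sigma_t=\sum_{i:\ i-t\text{ odd}}a_t(i).
\]
We show that, for small enough $\epsilon$, the first round $J$ of every cycle satisfies
\begin{equation}\label{eq:inv}
\beta_J\ge\tfrac89,\qquad-0.005\le v_J\le0.05,\qquad\sigma_{2J}\le\eta.
\end{equation}
This holds for $J=0$. Assume it for some $J$. We will prove it for $J+L$, and check \eqref{eq:feasible} along the way. All constants in $O(\cdot)$ below are absolute. They may involve the fixed number $L$, but not $J$, $\epsilon$ or $\lambda$, so one choice of $\epsilon$ serves for all cycles.

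\paragraph{Step 1: the distribution of $\B$.}
The rule modifies the decisions for $\B$ only at level 3, where the two rows differ by $O(\epsilon)$. Hence $b_{t+1}=b_tP_*+O(\epsilon)$, and $b_{2j+2}=b_{2j}P_*^2+\zeta_j$ with $\zeta_j=O(\epsilon)$.

Let $\Pi$ be the matrix whose odd rows are $\po$ and whose even rows are $\pe$. The chain $P_*^2$ is irreducible and aperiodic on each parity class. So $P_*^{2k}-\Pi$ tends to zero geometrically, and $P_*^2\Pi=\Pi$. Since $b_0=\po$,
\[
b_{2j}(I-\Pi)=\sum_{i<j}\zeta_i\big(P_*^{2(j-1-i)}-\Pi\big)=O(\epsilon)
\]
uniformly in $j$. Therefore
\begin{equation}\label{eq:B}
\begin{aligned}
b_{2j}&=\beta_j\po+(1-\beta_j)\pe+O(\epsilon),& N(b_{2j})&=0.1+0.09\beta_j+O(\epsilon),\\
b_{2j+1}&=\beta_j\pe+(1-\beta_j)\po+O(\epsilon),& N(b_{2j+1})&=0.19-0.09\beta_j+O(\epsilon).
\end{aligned}
\end{equation}
Let $R_t$ be the rejected mass of $\B$ at level 3 at time $t$. An individual changes the parity of her level unless she stays put. Up to $O(\epsilon^2)$, the only mass of $\B$ that stays put is $\epsilon R_t$, at level 3. Thus
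\begin{equation}\label{eq:beta}
\beta_{j+1}-\beta_j=\epsilon(R_{2j+1}-R_{2j})+O(\epsilon^2).
\end{equation}
In particular, $\beta_j=\beta_J+O(\epsilon)$ throughout the cycle. It follows that $N(b_{2j+1})\le0.11+O(\epsilon)$ throughout the cycle.

\paragraph{Step 2: the distribution of $\A$.}
An individual enters or leaves the mass counted by $\sigma_t$ only by staying put. This has probability $O(\epsilon)$, unless she is selected at level 2. That happens only at odd times, when staying at level 2 removes her from this mass. Consequently,
\begin{equation}\label{eq:sigma}
\sigma_{t+1}\le\sigma_t-0.9\,M_t+O(\epsilon),
\end{equation}
where $M_t\ge0$ is the selected mass of $\A$ at level 2. So $\sigma_t=O(\eta)$ throughout the cycle.

Suppose that $v_j\in[-0.005,0.05]$ in some round $j$ of the cycle. Then
\[
a_{2j}=(0,\ 0.1+v_j,\ 0,\ 0.9-v_j,\ 0)+O(\eta).
\]
By \eqref{eq:B}, for small $\epsilon$,
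\begin{equation}\label{eq:w}
w_j=0.09\beta_j-v_j+O(\eta)\in[0.029,0.096],\qquad b_{2j}(3)-w_j=0.01\beta_j+v_j+O(\eta)>0.
\end{equation}
Let $\chi_j$ be $1$ in a lowering round and $0$ in a raising round. One transition gives
\begin{equation}\label{eq:Aodd}
a_{2j+1}=\big(0.09+0.9v_j,\ 0,\ 0.1+0.9\chi_jw_j,\ 0,\ 0.81-0.9v_j-0.9\chi_jw_j\big)+O(\eta).
\end{equation}
Thus $N(a_{2j+1})>0.18>N(b_{2j+1})$. Together with \eqref{eq:w}, this proves \eqref{eq:feasible} in round $j$.

At the odd levels, the decision affects the transition only by $O(\epsilon)$. So $a_{2j+2}(2)=a_{2j+1}(1)+0.1\,a_{2j+1}(3)+O(\eta)$, that is,
\begin{equation}\label{eq:v}
v_{j+1}=\begin{cases}0.81v_j+0.0081\beta_j+O(\eta)&\text{in a lowering round,}\\0.9v_j+O(\eta)&\text{in a raising round.}\end{cases}
\end{equation}
Without the error terms, both expressions lie in $[-0.0045,0.0486]$. By induction, $v_j\in[-0.005,0.05]$ for all $J\le j\le J+L$, and \eqref{eq:feasible} holds throughout the cycle.

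\paragraph{Step 3: the lowering rounds restore the bound on $\sigma$.}
By \eqref{eq:v} and $\beta_j\ge8/9-O(\epsilon)$,
\[
v_{J+6}\ge-0.005\cdot0.81^6+0.0072\cdot\frac{1-0.81^6}{0.19}-O(\eta)\ge0.025.
\]
At time $t^*=2(J+6)+1$, equation \eqref{eq:Aodd} therefore gives
\begin{equation}\label{eq:deep}
a_{t^*}(1)-N(b_{t^*})\ge0.1125-0.11-O(\eta)\ge0.002.
\end{equation}
So the rule exhausts levels 3 and 2 of $\A$ at this time, and $M_{t^*}=a_{t^*}(2)$.

At the odd time $t^*-2$, the mass $\sigma_{t^*-2}$ lies on levels 2 and 4. Under either $\bar Q_0$ or $\bar Q_1$, both levels lead to level 3 with probability at least $0.1$, and level 3 leads to level 2 with probability $0.1$. Hence $M_{t^*}\ge0.01\,\sigma_{t^*-2}-O(\epsilon)$. Applying \eqref{eq:sigma} along the cycle gives
\[
\sigma_{2(J+L)}\le0.991\,\sigma_{t^*-2}+O(\epsilon)\le0.991\,\eta+O(\eta^2)\le\eta.
\]

\paragraph{Step 4: the raising rounds restore the bound on $\beta$.}
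By \eqref{eq:B}, $R_{2j+1}=0.1(1-\beta_j)+O(\epsilon)$ in every round. In a lowering round, $R_{2j}\le0.1+O(\epsilon)$. In a raising round, \eqref{eq:w} gives $R_{2j}=0.01\beta_j+v_j+O(\eta)$. By \eqref{eq:v}, the sum of $v_j$ over the raising rounds is at most $0.05/(1-0.9)+O(\eta)$. Summing \eqref{eq:beta} over the cycle, we obtain
\[
\beta_{J+L}-\beta_J\ge\epsilon\big[-0.7+2000\,(0.1-0.11\beta_J)-0.5-O(\eta)\big].
\]
If $\beta_J\le0.9$, the bracket is at least $0.8-O(\eta)>0$, so $\beta_{J+L}\ge\beta_J\ge8/9$. If $\beta_J>0.9$, then $\beta_{J+L}\ge0.9-O(\epsilon)\ge8/9$.

This proves \eqref{eq:inv} for all cycles and \eqref{eq:feasible} for all rounds. The rule is therefore optimal at every step, and it defines a trajectory.

\paragraph{Step 5: the persistent disparity.}
At any time $t$, the set of levels $i$ with $i-t$ odd has mass $O(\eta)$ under $a_t$ and mass at least $8/9-O(\epsilon)$ under $b_t$. Hence $\frac12\|a_t-b_t\|_1\ge7/8$.

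Next, $x_t=N(b_t)-N(a_t)$, so \eqref{eq:B} and \eqref{eq:Aodd} give
\[
-(x_{2j}+x_{2j+1})=1.9v_j+0.9\chi_jw_j+O(\eta).
\]
In each of the seven lowering rounds, this is at least $0.016$ by \eqref{eq:w}. In each raising round it is at least $-O(\eta)$, by \eqref{eq:v} and $v_{J+7}>0$. So the sum of $x_t$ over every cycle is at most $-0.1$, which proves the claim about time averages.

Finally, if $\lambda\le1$, no one at level 1 is selected. Then \eqref{eq:deep} gives $\Delta_{t^*}=a_{t^*}(1)-N(b_{t^*})\ge0.002$ once in every cycle. \qed

\end{document}
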